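# The Gradient System of Selection and Reinforcement Learning Can Have $n!/2^{O(n)}$ Saddles with One Unstable Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berny derived reinforcement and selection learning over binary strings of length $n$ from a gradient dynamical system. He showed that a hyperbolic singular point inside the hypercube has at least one unstable and one stable direction. We show that this cannot be improved, even for functions with very many singular points. For every $k$ with $1\le k\le n-1$, some function has at least $(n-2)!/12^{n-2}$ hyperbolic interior singular points with exactly $k$ unstable directions, whereas no function has more than $n!$ hyperbolic interior singular points in all. For functions of degree at most $d$, where $2\le d\le n-2$, the maximum for each $k$ lies between $(d/48)^{n-2}$ and $(d-1)^n$. A supermodular function with only two local maxima can have at least $(n-3)!/12^{n-3}$ saddles, each joined to both maxima. We finally obtain multi-affine hypersurfaces in $\mathbf R^n$ whose first Betti number is at least $(n-2)!/12^{n-2}-1$.

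## 1 Introduction

Several optimization algorithms move a Bernoulli distribution over binary strings so as to increase the expectation of a function. Among them are REINFORCE from Williams [10] and PBIL from Baluja and Caruana [2]. Berny [4] obtained both kinds of algorithm from one gradient system and analyzed the stability of its vertices. He also proved, by a trace argument, that hyperbolic singular points inside the hypercube are saddles, and he left their existence aside. The instability of mixed states appears in game theory in the work of Kleinberg, Piliouras and Tardos [6] and of Piliouras, Gemp, Liu and Marris [8]. A theorem of McKelvey and McLennan [7] bounds the total number of these saddles by the number of derangements of $n$ objects (see [1] for a recent proof).

None of these results counts saddles with a given number of unstable directions, and we know of no earlier lower bound of this kind for the system. The case of one unstable direction matters most, since the stable manifold is then a hypersurface and can separate basins of attraction. One might expect such saddles to be comparatively rare. The system has at most $2^n$ hyperbolic attractors, all of them vertices. Moreover, Basu and Perrucci [3] proved that the zero set of a multi-affine polynomial of degree $d$ has at most $2^{d-1}$ connected components, whatever the dimension.

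In this paper, we show that prescribing the number of unstable directions, even to be one, costs at most a factor $2^{O(n)}$ in the number of saddles. The ingredients are classical: quadratic penalties, factorization of polynomials in one variable, and the addition of squares in new variables. The new step is a recursion which combines them. It doubles the size of blocks of variables and spends only two auxiliary blocks at each doubling.

In Section 2, we reduce the problem to one about polynomials. Section 3 contains the recursion. In Section 4, we derive the bounds on singular points. Section 5 deals with level sets and with symmetric functions.

## 2 Statistical Framework

### 2.1 Introduction and Notations

Let $f:\{0,1\}^n\to\mathbf R$ be positive. Its expectation under the Bernoulli distribution with probability vector $v\in[0,1]^n$ is
$$J(v)=\sum_{x\in\{0,1\}^n} f(x)\prod_{i=1}^n v_i^{x_i}(1-v_i)^{1-x_i}.$$
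This is the only *multi-affine* polynomial (of degree at most one in each variable) which agrees with $f$ on the vertices. The *degree* of $f$ is the total degree of $J$. The system of [4] is
$$v_i'=\varphi_i(v)=v_i(1-v_i)\,\frac{\partial J}{\partial v_i}.\tag{1}$$
Proportional selection divides $\varphi$ by $J>0$. This changes neither the orbits nor the signs of the eigenvalues at singular points, so our results apply to it as well.

We say that a critical point of a polynomial has *index* $k$ if its Hessian is invertible and has exactly $k$ **positive** eigenvalues. Thus index $0$ means a nondegenerate local maximum. By convention, a constant on $\mathbf R^0$ has one critical point, of index $0$.

The singular points of (1) in $\Omega=(0,1)^n$ are the critical points of $J$. At such a point $D\varphi=\Gamma H$, where $H$ is the Hessian of $J$ and $\Gamma=\operatorname{diag}(v_i(1-v_i))$. This matrix is similar to $\Gamma^{1/2}H\Gamma^{1/2}$. Hence the point has index $k$ if and only if it is hyperbolic with exactly $k$ unstable directions. Since $H$ has a zero diagonal, we have $1\le k\le n-1$, which is the observation of [4].

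Let $N_k(n,d)$ be the largest number of singular points of index $k$ in $\Omega$, over all $f$ of degree at most $d$. Let $N_k(n)=N_k(n,n)$. We have
$$N_k(n,d)\le(d-1)^n,\qquad N_k(n)\le n!.\tag{2}$$
The first bound is Bézout's theorem. For the second, the points in question are regular totally mixed Nash equilibria of the $n$-player game with common payoff $f$. By [7], a game with two strategies per player has at most as many such equilibria as there are derangements of $n$ objects. Both bounds hold for all indices taken together.

### 2.2 Reduction to Polynomials

**Lemma 1.** *If a multi-affine polynomial $G$ of degree at most $d$ has $N$ critical points of index $k$ in $\mathbf R^n$, then $N_k(n,d)\ge N$.*

*Proof.* Choose $M$ such that these points lie in $(-M,M)^n$. Set $f(x)=c+G(M(2x-\mathbf 1))$, with $c$ large enough to make $f$ positive. Then $J(v)=c+G(M(2v-\mathbf 1))$. ∎

A multi-affine polynomial has no nondegenerate local maximum, because it contains no squares. The next lemma removes any number of squares at the price of a single unstable direction.

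**Lemma 2.** *Let $F(u)=P(u)+\sum_{i=1}^m c_iu_i^2$, with $P$ multi-affine on $\mathbf R^m$. There are linear coordinates $(u,a,b)$ on $\mathbf R^{m+2}$ such that*
$$G=F(u)+a^2-b^2$$
*is multi-affine in the standard coordinates. The critical points of index $k$ of $F$ correspond to the critical points of index $k+1$ of $G$.*

*Proof.* Let $(u,w_1,w_2)$ be the standard coordinates and set
$$a=\sum_i\sqrt{\max(-c_i,0)}\,u_i+w_1+w_2,\qquad b=\sum_i\sqrt{\max(c_i,0)}\,u_i+w_1-w_2 .$$
The coefficients of $u_i^2$, $w_1^2$ and $w_2^2$ in $G$ vanish. The last assertion is immediate in the coordinates $(u,a,b)$. ∎

## 3 Construction of Critical Points

### 3.1 Introduction and Notations

We split $sr$ variables into $s$ blocks of size $r$. A polynomial on $(\mathbf R^r)^s$ is *block-affine* if it is an affine function of each block when the other blocks are fixed. Let $\mathcal C(s,r)$ be the set of polynomials $P+Q$, where $P$ is block-affine and $Q$ has degree at most two. This set is invariant under affine changes of coordinates within each block. The polynomials of Lemma 2 are exactly those of $\mathcal C(m,1)$.

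Let $\Psi(s,r)$ be the largest integer such that, for every $k$ with $0\le k\le sr$, some polynomial of $\mathcal C(s,r)$ has at least $\Psi(s,r)$ critical points of index $k$. We can add a nondegenerate quadratic form of any index in a new block. Therefore
$$\Psi(s+1,r)\ge\Psi(s,r)\ge\Psi(0,r)=1.\tag{3}$$
Our aim is a lower bound on $\Psi(m,1)$.

### 3.2 Linear Constraints

The quadratic part $Q$ allows us to impose linear constraints by a penalty.

**Lemma 3.** *Let $R(u,z)$ be a polynomial and $q(z)$ a nondegenerate quadratic form of index $l$. Let $u_0$ be a critical point of index $k$ of $R(\cdot,0)$. For all large $\Lambda$, the polynomial $R+\Lambda q$ has a critical point of index $k+l$, which tends to $(u_0,0)$ as $\Lambda\to\infty$.*

*Proof.* With $\varepsilon=1/\Lambda$, the critical point equations are
$$\nabla_uR=0,\qquad \nabla q(z)+\varepsilon\nabla_zR=0.$$
For $\varepsilon=0$, the point $(u_0,0)$ is a solution. The Jacobian there is block triangular with invertible diagonal blocks, so the implicit function theorem continues the solution to small $\varepsilon$.

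In the Hessian of $R+\Lambda q$ at this solution, multiply the rows and columns corresponding to $z$ by $\sqrt\varepsilon$. The resulting congruent matrix tends to $\operatorname{diag}(\nabla_u^2R(u_0,0),\nabla^2q)$, which is invertible and has $k+l$ positive eigenvalues. ∎

### 3.3 Doubling the Blocks

**Lemma 4.** *For all $s,r\ge1$,*
$$\Psi(2s+2,r)\ \ge\ \binom{2r}{r}^{s}\,\Psi(s,2r).\tag{4}$$

*Proof.* Let $0\le k\le(2s+2)r$, and write $k=k'+l$ with $0\le k'\le2sr$ and $0\le l\le2r$. Take $F=P+Q\in\mathcal C(s,2r)$ with $\Psi(s,2r)$ critical points of index $k'$.

*Multiplying the points.* We identify $\mathbf R^j$ with the set of monic real polynomials of degree $j$ in a variable $T$. Multiplication defines a map
$$\pi:\mathbf R^r\times\mathbf R^r\to\mathbf R^{2r},\qquad\pi(a,b)=ab,$$
which is affine in each argument. The polynomial $\eta=\prod_{j=1}^{2r}(T-j)$ has $\binom{2r}r$ preimages.

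At each preimage the differential $(\dot a,\dot b)\mapsto\dot a\,b+a\,\dot b$ is invertible. Indeed, if the image is zero, then $a$ divides $\dot a$ because $a$ and $b$ are coprime. Since $\deg\dot a<r$, we get $\dot a=\dot b=0$. Hence there is an open ball $B$ around $\eta$ onto which $\pi$ maps each of $\binom{2r}r$ disjoint open sets diffeomorphically.

After translating and rescaling each block, we may assume that the chosen critical points of $F$ lie in $B^s$. The polynomial
$$F^\pi(a_1,\dots,a_s,b_1,\dots,b_s)=F\big(\pi(a_1,b_1),\dots,\pi(a_s,b_s)\big)$$
then has at least $\binom{2r}r^s\Psi(s,2r)$ critical points of index $k'$.

*Restoring the block-affine form.* Write $F^\pi=P^\pi+Q^\pi$. The polynomial $P^\pi$ is block-affine in the $2s$ blocks. The polynomial $Q^\pi$ is a sum of products
$$U(a_1,\dots,a_s)\,V(b_1,\dots,b_s),\qquad\deg U\le2,\quad\deg V\le2.$$
We introduce two more blocks $a_0,b_0\in\mathbf R^r$ and set, as sums of coordinate vectors,
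$$z=\Big(\sum_{g=0}^sa_g,\ \sum_{g=0}^sb_g\Big)\in\mathbf R^{2r}.$$
The only monomials of $U$ which are not block-affine have the form $a_{g,i}\,a_{g,j}$, possibly with $i=j$. We make the replacement
$$a_{g,i}\,a_{g,j}\ \longrightarrow\ -\,a_{g,i}\sum_{0\le h\le s,\ h\ne g}a_{h,j}.\tag{5}$$
This gives a block-affine polynomial $\tilde U(a_0,\dots,a_s)$ which equals $U$ when $z=0$. We define $\tilde V(b_0,\dots,b_s)$ in the same way.

Since $\tilde U$ and $\tilde V$ involve different blocks, their product is block-affine. Thus $R=P^\pi+\sum\tilde U\tilde V$ is block-affine in $2s+2$ blocks, and $R=F^\pi$ when $z=0$.

*Imposing the constraint.* The blocks $a_g,b_g$ with $g\ge1$, together with $z$, form linear coordinates. Let $q$ be a nondegenerate quadratic form of index $l$ on $\mathbf R^{2r}$. Then $R+\Lambda q(z)$ belongs to $\mathcal C(2s+2,r)$. By Lemma 3, for large $\Lambda$, it has the required number of distinct critical points of index $k$. ∎

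The same two auxiliary blocks serve all $s$ products at once. This is what makes it affordable to iterate the lemma.

### 3.4 Counting

**Lemma 5.** *For all $m\ge0$, $\Psi(m,1)\ge m!/12^m$.*

*Proof.* Let $m\ge1$ and $s_0=m$. As long as $s_i\ge4$, write $s_i=2s_{i+1}+e_i$ with $e_i\in\{2,3\}$. The process stops at some $s_h\in\{1,2,3\}$, and we set $e_h=s_h$. Then $m=\sum_{i=0}^he_i2^i$.

Let $A_i=((2^i)!)^{s_i}\,\Psi(s_i,2^i)$. By (3) and (4), we have $A_i\ge((2^i)!)^{e_i}A_{i+1}$ for $i<h$, and $A_h\ge((2^h)!)^{e_h}$. Hence
$$\Psi(m,1)=A_0\ \ge\ \prod_{i=0}^h\big((2^i)!\big)^{e_i}.$$
Let $L_i=\sum_{j<i}e_j2^j$, so that $L_0=0$, $L_{h+1}=m$ and $L_i<3\cdot2^i$. We obtain
$$\frac{m!}{\Psi(m,1)}\ \le\ \prod_{i=0}^h\frac{L_{i+1}!}{L_i!\,((2^i)!)^{e_i}} .$$
With $r=2^i$ and $t=e_i$, the $i$th factor satisfies
$$\frac{(L_i+tr)!}{L_i!\,(r!)^t}\ \le\ \frac{((3+t)r)!}{(3r)!\,(r!)^t}\ \le\ \Big(\frac{(3+t)^{3+t}}{27}\Big)^{r}\ \le\ 12^{tr}.$$
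The middle inequality keeps one term in the multinomial expansion of $(3+1+\dots+1)^{(3+t)r}$, with $t$ ones. The last one amounts to $4^4/27\le12$, $5^5/27\le12^2$ and $6^6/27=12^3$. The product is therefore at most $12^m$. ∎

## 4 Number of Interior Singular Points

### 4.1 Prescribed Index

**Theorem 1.** *Let $n\ge2$ and $1\le k\le n-1$. Then*
$$\frac{(n-2)!}{12^{\,n-2}}\ \le\ N_k(n)\ \le\ n!.$$
*If moreover $2\le d\le n-2$, then*
$$\Big(\frac d{48}\Big)^{n-2}\ \le\ N_k(n,d)\ \le\ (d-1)^n .$$

*Proof.* The upper bounds are (2). Let $m=n-2$. Lemma 5 gives a polynomial of $\mathcal C(m,1)$ with at least $m!/12^m$ critical points of index $k-1$. Lemmas 2 and 1 then give the first lower bound.

For the second, write $m=jd+\rho$ with $0\le\rho<d$. Split the variables into $j$ groups of size $d$ and one of size $\rho$. Distribute the index $k-1$ among the groups, giving each at most its size. Apply Lemma 5 in each group and add the polynomials.

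The sum belongs to $\mathcal C(m,1)$, has degree at most $d$, and has at least $(d!)^j\rho!/12^m$ critical points of index $k-1$. Since $x^x\ge e^{-1/e}$ on $[0,1]$ and $d\le m$,
$$(d!)^j\rho!\ \ge\ \Big(\frac de\Big)^m\Big(\frac\rho d\Big)^\rho\ \ge\ \Big(\frac de\Big)^me^{-m/e}\ \ge\ \Big(\frac d4\Big)^m .$$
We apply Lemma 2 once, to the whole sum, and then Lemma 1. ∎

In both lines of Theorem 1, the ratio between the two bounds is $2^{O(n)}$, uniformly in $k$ and $d$.

### 4.2 Functions with Two Local Maxima

A string is a *local maximum* of $f$ if no single bit reversal increases $f$. We call $f$ *strictly supermodular* if $\partial_i\partial_jJ>0$ on $[0,1]^n$ for all $i\ne j$.

We now hide the saddles inside a very simple landscape. Placing complicated dynamics on a hypersurface of a monotone system is an idea of Smale [9]. Here the vector field must also have the form (1).

**Theorem 2.** *For every $n\ge3$, there is a positive, strictly supermodular function $f$ such that:*

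1. *the only local maxima of $f$ are the strings $\mathbf 0$ and $\mathbf 1$;*
2. *the system (1) has at least $(n-3)!/12^{n-3}$ singular points of index one in $\Omega$;*
3. *at each of these points, one branch of the unstable manifold converges to $\mathbf 0$ and the other to $\mathbf 1$.*

*Proof.* We use the variables $y=2v-\mathbf 1$. Let $t_i=2^i$ and $\sigma_l=\sum_it_i^{\,l}y_i$, and define
$$q(y)=\sum_{i<j}(t_i-t_j)^2y_iy_j=\sigma_0\sigma_2-\sigma_1^2 .$$
Let $m=n-3$, $u=(y_1,\dots,y_m)$ and $z=(\sigma_0,\sigma_1,\sigma_2)$. By the Vandermonde determinant, $(u,z)$ are linear coordinates. As a form in $z$, $q$ is nondegenerate of index one.

*Singular points.* By Lemma 5, some $F\in\mathcal C(m,1)$ has at least $m!/12^m$ critical points of index $0$. After rescaling $F$, the corresponding points $(u,z=0)$ lie in the box $(-1,1)^n$. Replace each $y_i^2$ in $F$ by $-y_i\sum_{j\ne i}y_j$, where $j$ ranges over all $n$ variables. This gives a multi-affine polynomial $R(y)$ which equals $F(u)$ when $z=0$. Define $f$ by
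$$J=c+q(y)+\varepsilon R(y),$$
with $\varepsilon>0$ small and $c$ large. Lemma 3 gives assertion 2. The mixed second derivatives of $q$ are positive constants, so $f$ is strictly supermodular for small $\varepsilon$.

*Local maxima.* At a vertex $y\in\{-1,1\}^n$, reversing bit $i$ changes $q$ by $-2y_ih(t_i)$, where
$$h(t)=\sum_j(t-t_j)^2y_j=\sigma_0t^2-2\sigma_1t+\sigma_2 .$$
Suppose that no reversal increases $q$, so that $y_ih(t_i)\ge0$ for all $i$. We have $\sigma_1\ne0$, because it is a signed sum of distinct powers of two. Thus $h$ has at most two roots, and since $n\ge3$,
$$2q(y)=\sum_iy_ih(t_i)>0.$$
It follows that $\sigma_0\sigma_2>\sigma_1^2$. So $h$ has no real root, all the $h(t_i)$ have the same sign, and $y=\pm\mathbf 1$.

At these two vertices every reversal strictly decreases $q$. At every other vertex some reversal strictly increases it. These inequalities persist for small $\varepsilon$, which proves assertion 1.

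*Unstable manifolds.* Let $p\in\Omega$ be a singular point of index one, and let $v\in\Omega$ satisfy $v_i>p_i$ for all $i$. For every $w\in[0,1]^n$ with $w\ge v$, supermodularity gives
$$\partial_iJ(w)\ge\partial_iJ(v)>\partial_iJ(p)=0.$$
Hence the solution starting at $v$ increases in each coordinate and converges to $\mathbf 1$. In the same way, a solution starting strictly below $p$ converges to $\mathbf 0$.

The matrix $D\varphi(p)$ is nonnegative with positive off-diagonal entries. By the Perron–Frobenius theorem, its only positive eigenvalue has an eigenvector with positive entries. The unstable curve is tangent to this vector. Near $p$, one branch is therefore strictly above $p$ and the other strictly below, which proves assertion 3. ∎

### 4.3 Fixed Degree

The second lower bound of Theorem 1 is informative only for $d>48$. When $d$ is fixed, we obtain a better constant by showing that the critical points of an arbitrary polynomial can be reproduced with $d+1$ additional bits. The spanning property used in the proof is classical in interpolation theory (see Chung and Yao [5]).

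**Theorem 3.** *Let $d\ge2$, and let $g$ be a real polynomial of degree at most $d$ in $m\ge1$ variables. There is a function $f$ of degree at most $d$ on $m+d+1$ bits such that, for every $k$, the system (1) has at least as many interior singular points of index $k+1$ as $g$ has critical points of index $k$. In particular,*
$$N_1(n,d)\ge\lfloor d/2\rfloor^{\,n-d-1}\qquad(n\ge d+2).$$

*Proof.* Let $p=m+d-1$. Choose linear forms $\ell_1,\dots,\ell_p$ on $\mathbf R^m$, any $m$ of which are independent, with $\ell_i(u)=u_i$ for $i\le m$.

Consider a product of at most $d$ of these forms which has a repeated factor. It involves at most $d-1$ distinct forms, so at least $m$ forms are absent from it. Expand one copy of the repeated factor in terms of the absent forms. Each resulting product has one more distinct factor. By repeating this step, we write $g$ as a linear combination of products of at most $d$ distinct forms. That is,
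$$g(u)=R(\ell_1(u),\dots,\ell_p(u)),$$
with $R$ multi-affine of degree at most $d$.

For $y\in\mathbf R^p$, let $u=(y_1,\dots,y_m)$ and $z=(y_j-\ell_j(u))_{m<j\le p}$. We apply Lemma 3 to $R-\Lambda\|z\|^2$, then Lemma 2, and then the rescaling of Lemma 1. This proves the first assertion.

For the second, take $g(u)=-\sum_iT_d(u_i)$, where $T_d$ is the Chebyshev polynomial. Since $T_d$ has $\lfloor d/2\rfloor$ nondegenerate local minima, $g$ has $\lfloor d/2\rfloor^m$ critical points of index $0$. ∎

## 5 Other Landscape Issues

**Level sets.** Let $b_i$ denote the $i$th rational Betti number. Besides their bound $b_0\le2^{d-1}$, Basu and Perrucci [3] gave symmetric multi-affine quartics whose zero set, intersected with a ball, has $b_0+\dots+b_5$ exponential in $n$. Without symmetry, our construction shows that this growth already occurs for $b_1$.

**Theorem 4.** *For $n\ge2$, some multi-affine polynomial has a zero set $V\subset\mathbf R^n$ with $b_1(V)\ge(n-2)!/12^{n-2}-1$. For $n\ge6$, some multi-affine polynomial of degree at most four has $b_1(V)\ge2^{n-5}-1$.*

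*Proof.* Call a compact set $K$ an *island* of $F$ if $F<0$ on the boundary of $K$ and $F>0$ at some point of $K$. Disjoint islands contain distinct components of $\{F\ge0\}$.

If $K$ is an island of $R(\cdot,0)$, then $K\times\{\|z\|\le\delta\}$ is an island of $R-\Lambda\|z\|^2$, provided that we choose first $\delta$ small and then $\Lambda$ large. In the proof of Lemma 4, finitely many disjoint islands can be moved into $B^s$, where each lifts to $\binom{2r}r^s$ disjoint islands of $F^\pi$. The constant $1$ on $\mathbf R^0$ has one island.

Therefore (3) and (4) also hold for the largest number of disjoint islands. The proof of Lemma 5 then gives $F\in\mathcal C(n-2,1)$ with at least $(n-2)!/12^{n-2}$ disjoint islands.

For degree four, start from $g=\frac12-\sum_{i=1}^{n-5}(u_i^2-1)^2$. The $2^{n-5}$ boxes defined by $\frac12\le\pm u_i\le2$ are disjoint islands of $g$. The proof of Theorem 3 turns them into disjoint islands of a polynomial $F\in\mathcal C(n-2,1)$ of degree at most four.

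In both cases, let $G=F(u)+a^2-b^2$ be given by Lemma 2, and let $V=\{G=0\}$. By shrinking $b$, the set $W=\{G\ge0\}$ retracts by deformation onto $\{(u,a):F(u)+a^2\ge0\}$. The parts $a\ge0$ and $a\le0$ of this set are each homeomorphic to $\mathbf R^{n-2}\times[0,\infty)$, and their intersection is $\{F\ge0\}$. The Mayer–Vietoris sequence, which is valid for closed semi-algebraic sets, gives
$$b_1(W)=b_0(\{F\ge0\})-1 .$$
The same sequence for $\mathbf R^n=W\cup\{G\le0\}$ gives $b_1(V)\ge b_1(W)$. ∎

**Symmetric functions.** A natural way to multiply singular points is to make $f$ invariant under all permutations of the bits. This cannot work for index one. For such a function,
$$\partial_iJ-\partial_jJ=(v_j-v_i)\,\partial_i\partial_jJ .$$
At a critical point with $v_i\ne v_j$, the Hessian form therefore vanishes on the plane of coordinates $i$ and $j$. This is impossible for a form of index one, which is negative definite on a hyperplane. All points of index one thus lie on the diagonal. They are isolated roots of $\partial_1J(t,\dots,t)$, so there are at most $n-1$ of them. In Lemma 4, the product $\pi$ is symmetric in its two arguments, and the constraint $z=0$ breaks the symmetry within each pair.

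## 6 Conclusion

We have determined, up to a factor $2^{O(n)}$, how many hyperbolic interior singular points of each index the gradient system of selection and reinforcement learning can have. The trace argument excludes the indices $0$ and $n$, and every other index can occur $n!/2^{O(n)}$ times. For index one, this holds even for supermodular functions with two local maxima. The number of local maxima of the discrete landscape thus says little about the number of saddles between the basins.

The constants $12$ and $48$ have not been optimized, and the exact exponential rate of $N_1(n)/n!$ remains to be found. We do not know whether $N_1(n,3)$ grows exponentially, as $N_1(n,4)$ does. Finally, our saddles may lie very close to one another, and we have not studied their effect on algorithms with a finite population.

## References

1. H. Abo, I. Portakal, and L. Sodomaco. A vector bundle approach to Nash equilibria. arXiv:2504.03456, 2025.
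2. S. Baluja and R. Caruana. Removing the genetics from the standard genetic algorithm. In *Proceedings of the 12th International Conference on Machine Learning*, pages 38–46, 1995.
3. S. Basu and D. Perrucci. Topology of real multi-affine hypersurfaces and a homological stability property. *Advances in Mathematics*, 420, 2023.
4. A. Berny. Selection and reinforcement learning for combinatorial optimization (updated version). First version in *Parallel Problem Solving from Nature VI*. Springer-Verlag, 2000.
5. K. C. Chung and T. H. Yao. On lattices admitting unique Lagrange interpolations. *SIAM Journal on Numerical Analysis*, 14:735–743, 1977.
6. R. Kleinberg, G. Piliouras, and É. Tardos. Multiplicative updates outperform generic no-regret learning in congestion games. In *Proceedings of the 41st ACM Symposium on Theory of Computing*, pages 533–542, 2009.
7. R. D. McKelvey and A. McLennan. The maximal number of regular totally mixed Nash equilibria. *Journal of Economic Theory*, 72:411–425, 1997.
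8. G. Piliouras, I. Gemp, S. Liu, and L. Marris. Paradoxes of game theoretic equilibria and price of anarchy. arXiv:2607.11752, 2026.
9. S. Smale. On the differential equations of species in competition. *Journal of Mathematical Biology*, 3:5–7, 1976.
10. R. J. Williams. Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8:229–256, 1992.
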